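\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\ok}{\hfill $\Box$}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\obj}{\mathit{Obj}}
\newcommand{\id}{\mathit{id}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\qe}{\textsc{Qe}}
\newcommand{\ask}{\textsc{Ask}}
\newcommand{\tell}{\textsc{Tell}}
\newcommand{\query}{\textsc{Query}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Correctness of Query Evaluation in Networks of Taxonomy-based Sources:
A Short Proof by Countermodel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Meghini, Tzitzikas and Analyti gave an asynchronous procedure for answering
  negation-free queries over a peer-to-peer network of taxonomy-based sources.
  We give a short, self-contained proof of their main result: on a finite
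  network, cycles allowed, the procedure terminates, returns exactly the answer,
  sends at most two messages per call of its centralized version, and has
  polynomial data complexity. We assume that messages are delivered reliably,
  that the network is unchanged during the evaluation, and that the stored
  hyperedges have the same models as the network's taxonomy. Completeness comes
  from one maximal choice: if an object is not returned, the failed calls supply
  a model which excludes it. No derivations, hyperpaths, least models or results
  on Horn clauses are needed.
\end{abstract}

\section{Introduction}

Take a set of objects indexed by terms, together with subsumption relationships
such as $(\mathtt{Stringed}\wedge\mathtt{Bowed})\vee\mathtt{Lute}\preceq
\mathtt{Instrument}$. The answer to a query consists of the objects that satisfy
it in every way of enlarging the index that respects these relationships. Now
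divide the terms among independent peers, and let each peer relate its own terms
to those of the others. Nobody sees the whole taxonomy, and nobody can prevent
cycles. The problem is to compute answers by exchanging messages.

Meghini, Tzitzikas and Analyti~\cite{MTA} solve it by distributing a recursive
procedure, \qe, which first appeared in~\cite{MT}. Their main result is that the
distributed procedure is correct and efficient in data complexity
\cite[Sections 3.3 and 4.3]{MTA}. The procedures and the result are theirs; our
contribution is the proof. In this paper,
\begin{itemize}
\item we prove \qe\ sound and complete on finite sources directly from the
  definition of a model (Proposition~\ref{prop:qe});
\item we obtain, by one induction, termination, correctness and the cost of the
  distributed procedure, for a static network and any order of reliable message
  delivery (Theorem~\ref{thm:main});
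\item we make explicit two conditions that the result needs: the hyperedges must
  preserve the models of the taxonomy, and the polynomial bound is for a fixed
  taxonomy and query.
\end{itemize}
We also record a short reduction for the two coNP-hardness results that
accompany the main result in~\cite{MTA}. Its other side results and its caching
variants are not revisited.

Section~\ref{sec:bg} explains where the difficulty lies. Section~\ref{sec:src}
treats a single source and Section~\ref{sec:net} a network.
Section~\ref{sec:rw} compares the proof with earlier ones, and
Section~\ref{sec:conc} concludes.

\section{Background}
\label{sec:bg}

To evaluate a term, \qe\ evaluates the terms subsumed by it, but skips every
relationship that leads back to a term on the current branch of the recursion.
This ensures termination. It also means that inner calls may return incomplete
answers. Suppose that $a\preceq b$, $b\preceq a$, and an object $o$ is indexed by
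$a$ alone. When $b$ is evaluated on behalf of $a$, the relationship $a\preceq b$
is skipped and $o$ is not returned, although it is in the answer of $b$.

So one cannot argue by induction that every call returns the answer of its term.
The usual remedy is to show that an object in the answer has a derivation, that
some derivation avoids repetitions, and that the procedure finds this derivation.
We start instead from an object that is \emph{not} returned. A skipped
relationship is then harmless: it leads back to a term from which we have already
decided to exclude the object.

\section{Information sources}
\label{sec:src}

This Section recalls the centralized setting of~\cite{MTA} and contains the core
of the proof.

\subsection{The model}

A \emph{terminology} $T$ is a finite non-empty set of terms. A \emph{conjunctive
query} is a conjunction of one or more terms, and a \emph{query} is a disjunction
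of one or more conjunctive queries. Given a finite set $\obj$ of objects, an
\emph{interpretation} $J$ assigns a set $J(x)\subseteq\obj$ to each term $x$. It
extends to queries by reading $\wedge$ as $\cap$ and $\vee$ as $\cup$.

\begin{definition}[Source, model, answer]
  \emph{A \emph{source} is a tuple $S=(T,\preceq,\obj,I)$, where $I$ is an
  interpretation and the \emph{taxonomy} $\preceq$ is a set of pairs $(q,d)$, with
  $q$ a query and $d$ a conjunctive query. An interpretation $J$ is a
  \emph{model} of $S$ if $I(x)\subseteq J(x)$ for all $x\in T$, and
  $J(q)\subseteq J(d)$ whenever $q\preceq d$. The \emph{answer} of a query $q$ is}
  $\ans(q,S)=\bigcap\{J(q)\mid J\text{ a model of }S\}$. \ok
\end{definition}

In~\cite{MTA} the taxonomy is closed under reflexivity and transitivity. This
does not affect the models, since $\subseteq$ has both properties.

\begin{definition}[B-graph]\label{def:graph}
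  \emph{A \emph{hyperedge} is a pair $(U,x)$ with \emph{tail}
  $\emptyset\neq U\subseteq T$ and \emph{head} $x\in T$. A set $\E$ of hyperedges
  is a \emph{B-graph for} $S$ if the models of $S$ are exactly the
  interpretations $J$ such that, for all $x\in T$,}
  \begin{equation}\label{eq:model}
    J(x)\ \supseteq\ I(x)\ \cup\bigcup_{(U,x)\in\E}\ \bigcap_{u\in U}J(u).
  \end{equation}
  \ok
\end{definition}

Every source has a B-graph. For each pair $q\preceq d$, take all $(U,x)$ such that
$U$ is the set of terms of a disjunct of $q$ and $x$ is a term of $d$. This works
because a union lies in an intersection exactly when each member of the union
lies in each member of the intersection. One may equally start from any subset of
$\preceq$ with the same reflexive and transitive closure.

In particular, the transitive reduction used in~\cite{MTA} is covered whenever it
preserves the models. Some such condition is necessary. If three terms all
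subsume one another, the reduction as defined there deletes every relationship
among them, since each follows from two others, and answers are then lost.

\subsection{Query evaluation}

Fix a source $S$ and a B-graph $\E$ for it. The procedure \qe\
\cite[Section 3.3]{MTA} takes a term $x$ and a set $A\subseteq T$ of visited
terms, and returns the set $R(x,A)$ given by the recursion
\begin{equation}\label{eq:qe}
  R(x,A)\ =\ I(x)\ \cup
  \bigcup_{\substack{(U,x)\in\E\\ U\cap A=\emptyset}}\ \bigcap_{u\in U}
  R(u,A\cup\{u\}).
\end{equation}
Each recursive call enlarges $A$, so \qe\ terminates.

\begin{proposition}\label{prop:qe}
  \emph{For every source $S$, B-graph for $S$, and term $t\in T$, we have
  $R(t,\{t\})=\ans(t,S)$.}
\end{proposition}

\noindent\emph{Proof.}
($\subseteq$) Let $J$ be a model. Then $R(x,A)\subseteq J(x)$ by induction on
$|T\setminus A|$, since the induction hypothesis places the right-hand side
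of~\eqref{eq:qe} inside that of~\eqref{eq:model}.

($\supseteq$) Let $o\in\obj\setminus R(t,\{t\})$. The set $F=\{t\}$ has the
property
\begin{equation}\tag{$*$}
  \text{for each $x\in F$ there is $A\subseteq F$ with $o\notin R(x,A)$.}
\end{equation}
Enlarge $F$ to a maximal subset of $T$ with this property. Put
$J(x)=\obj\setminus\{o\}$ for $x\in F$, and $J(x)=\obj$ otherwise. Since
$o\notin J(t)$, it suffices to show that $J$ is a model.

Condition~\eqref{eq:model} can fail only at the object $o$ and a term $x\in F$.
Take $A$ for this $x$ as in $(*)$. By~\eqref{eq:qe}, $o\notin I(x)$. If some
hyperedge $(U,x)$ had $U\cap F=\emptyset$, then $U\cap A=\emptyset$,
so~\eqref{eq:qe} would give $u\in U$ with $o\notin R(u,A\cup\{u\})$. Then
$F\cup\{u\}$ would satisfy $(*)$, contrary to maximality. Hence each such $U$
meets $F$, so $o\notin\bigcap_{u\in U}J(u)$, and~\eqref{eq:model} holds. \ok

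\medskip
As an illustration, take the following hyperedges from the running example
of~\cite{MTA}:
\[
  (\{c2,c3\},b2),\qquad(\{b1,b3\},c2),\qquad(\{c1\},b1),\qquad(\{c2\},b1).
\]
Let $o$ be indexed by $b3$ and $c3$ only, so that the query $b2$ does not return
it. Starting from $F=\{b2\}$, the first three hyperedges add $c2$, $b1$ and $c1$
in turn. The fourth closes a cycle and is skipped by \qe, but its tail already
meets $F$. Removing $o$ from these four terms, and from no others, gives a model.

\subsection{Negation and disjunction}

The restrictions on the taxonomy are explained by Propositions 6 and 9
of~\cite{MTA}. Both follow from one routine reduction, which is not used in the
sequel. Negation is read as $J(\neg x)=\obj\setminus J(x)$.

\begin{proposition}
  \emph{If subsumption relationships may have disjunctions on the right, or
  negated terms on the left, then deciding $o\in\ans(f,S)$ is coNP-hard, even for
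  a term $f$ and $\obj=\{o\}$.}
\end{proposition}

\noindent\emph{Proof.}
We reduce from unsatisfiability of CNF formulas, which is
coNP-complete~\cite{Cook}. Take as terms the variables of the formula and two new
terms $s,f$, and index $o$ by $s$ alone. Translate each clause
$\neg u_1\vee\dots\vee\neg u_j\vee v_1\vee\dots\vee v_m$ into, respectively,
\begin{align*}
  s\wedge u_1\wedge\dots\wedge u_j&\ \preceq\ f\vee v_1\vee\dots\vee v_m,
  \quad\text{or}\\
  s\wedge u_1\wedge\dots\wedge u_j\wedge\neg v_1\wedge\dots\wedge\neg v_m
  &\ \preceq\ f.
\end{align*}
Interpretations are truth assignments, and the models with $f$ false correspond
to the assignments satisfying the formula. So $o\in\ans(f,S)$ exactly when there
are none. \ok

\section{Networks of Information Sources}
\label{sec:net}

We describe the network and the distributed procedure of~\cite[Section 4]{MTA},
and then prove the main result.

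\subsection{The model}

\begin{definition}[Network]
  \emph{A \emph{network} $\N$ is a finite non-empty set of \emph{peers}. Each peer
  holds a source; these sources share $\obj$ and have disjoint terminologies,
  whose union is $T_\N$. A peer may also hold \emph{articulations} $d\preceq x$,
  where $x$ is one of its own terms and $d$ is a conjunctive query over $T_\N$.
  The \emph{network source} $S_\N$ has terminology $T_\N$, the union of the peers'
  interpretations, and the union of all taxonomies and articulations.} \ok
\end{definition}

The peer whose terminology contains $x$ is the \emph{owner} of $x$. We fix a
B-graph for $S_\N$. Each hyperedge is stored by the owner of its head, along with
the addresses of the owners of its tail terms. The construction following
Definition~\ref{def:graph} gives such a B-graph by purely local work.

We assume the following about executions. Every message is processed exactly
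once, after a finite delay, in arbitrary order. A peer processes one message at a
time, and continues to do so while a query is waiting. Identifiers are unique
across the network. The network does not change during an evaluation, apart from
the temporary terms introduced below.

\subsection{Network query evaluation}

Each peer keeps a \emph{log} of the requests that it has not yet answered, and
runs three procedures. Apart from notation, they are those
of~\cite[Section 4.2]{MTA}.

\medskip\noindent
\query$(q)$, posed at peer $P$:
\begin{enumerate}
\item Create a new temporary term $t$, owned by $P$, with $I(t)=\emptyset$. For
  each disjunct of $q$, with set of terms $U$, add the hyperedge $(U,t)$.
\item Choose a new identifier $\id$ and send \ask$(P,\id,t,\{t\})$ to $P$.
\item Wait until the log object of $\id$ holds a result. Delete that object, $t$
  and the hyperedges of step 1, and return the result.
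\end{enumerate}

\noindent
\ask$(P',\id,x,A)$, received by the owner $P$ of $x$:
\begin{enumerate}
\item For each hyperedge $(U,x)$ with $U\cap A=\emptyset$ and each $u\in U$,
  create an open \emph{slot} with a new identifier $\id_{U,u}$.
\item If there are no slots, send \tell$(\id,I(x))$ to $P'$.
\item Otherwise, store a log object holding $P'$, $\id$, $x$ and the slots. Then,
  for each slot, send \ask$(P,\id_{U,u},u,A\cup\{u\})$ to the owner of $u$.
\end{enumerate}

\noindent
\tell$(\id',Z)$:
\begin{enumerate}
\item Find the log object with the open slot $\id'$, and close this slot by
  writing $Z$ in it. Let $P'$, $\id$, $x$ be the other fields of the object.
\item If no slot of the object remains open, compute
  $Y=I(x)\cup\bigcup_U\bigcap_{u\in U}Z_{U,u}$, where $Z_{U,u}$ is the content of
  slot $\id_{U,u}$. If $x$ is temporary, leave $Y$ in the object as its result.
  Otherwise, delete the object and send \tell$(\id,Y)$ to $P'$.
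\end{enumerate}

Temporary terms occur in no tail, so an evaluation never reaches the temporary
term of another query running at the same time.

\subsection{Correctness and complexity}

Let $S^q$ be $S_\N$ extended by the term $t$, with $I(t)=\emptyset$ and
$q\preceq t$. Step 1 of \query\ yields a B-graph for $S^q$. Let $R$ refer to this
B-graph, and let $K$ be the number of calls made by \qe\ in computing
$R(t,\{t\})$, the first call included.

\begin{theorem}[Meghini, Tzitzikas and Analyti]\label{thm:main}
  \emph{Let $\N$ be a network, possibly cyclic, storing a B-graph for $S_\N$, and
  let $q$ be a query over $T_\N$. In every execution satisfying the assumptions
  above:
  \begin{enumerate}
  \item \query$(q)$ terminates and returns $\ans(q,S_\N)$;
  \item it causes exactly $K$ \ask\ messages and $K-1$ \tell\ messages, and creates
    at most $K$ log objects;
  \item $K$ is independent of $\obj$ and $I$, and for a fixed B-graph and query
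    the total work, like that of \qe, is polynomial in $|\obj|$.
  \end{enumerate}}
\end{theorem}

\noindent\emph{Proof.}
We show that each message \ask$(P',\id,x,A)$ of the evaluation receives exactly
one reply, namely $R(x,A)$. The reply is a \tell\ to $P'$ if $x\neq t$, and a
result left in the log if $x=t$. We use induction on the number of terms outside
$A$.

If no slot is created, then $R(x,A)=I(x)$ is sent at once. This cannot happen for
$x=t$, because $q$ has a disjunct and $t$ is in no tail. Otherwise the log object
is stored, and then one \ask\ is sent for each recursive call in~\eqref{eq:qe}. By
induction, each of these receives exactly one \tell, carrying $R(u,A\cup\{u\})$.
Since identifiers are unique, each such \tell\ closes its own slot, and no other
message touches the object. Whichever arrives last makes the peer evaluate the
right-hand side of~\eqref{eq:qe} and reply. This completes the induction.

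Thus \query\ returns $R(t,\{t\})$, which is $\ans(t,S^q)$ by
Proposition~\ref{prop:qe}. The models of $S^q$ are the models $J$ of $S_\N$
extended by any value $J(t)\supseteq J(q)$. Intersecting over them gives
$\ans(t,S^q)=\ans(q,S_\N)$, which proves (1).

The \ask\ messages correspond one-to-one to the calls of \qe. Each creates at most
one log object, and each but the first is answered by one \tell. This proves (2).

Finally, the calls made in~\eqref{eq:qe} depend only on the B-graph and on $A$.
Each of the $K-1$ slots accounts for one binary union or intersection and one
transmitted set. With sets kept as sorted lists, each of these takes $O(|\obj|)$
operations on objects, and the remaining work does not depend on the data. \qe\
performs the same set operations. This proves (3). \ok

\medskip
The count of $2K$ messages in~\cite{MTA} is obtained by regarding the last reply
as a message too. Part (3) is the data complexity bound announced in the abstract
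of~\cite{MTA} and stated in~\cite{MTCA}. Section 3.3 of~\cite{MTA} also calls
\qe\ polynomial in the size of the source. That is false if the taxonomy is
counted as input, as an example from the same paper shows. Take the hyperedges
$(\{u_i,v_i\},u_{i+1})$ and $(\{u_i,v_i\},v_{i+1})$ for $1\leq i<k$, together with
$(\{u_k,v_k\},t)$. There are $2k+1$ terms, and \qe\ makes $2^{k+1}-1$ calls on
$t$, even with a single object.

\section{Related work}
\label{sec:rw}

The argument of~\cite{MTA}, kept in the later paper~\cite{MTCA}, translates each
object into a propositional datalog program. It then applies the theorem of Gallo
et al.~\cite{Gallo} relating Horn satisfiability to B-connection in hypergraphs,
and derives a recursive description of $\ans$. The skipping of hyperedges is
justified by a remark on the cycle-free paths inside a B-path.
Proposition~\ref{prop:qe} replaces this whole chain. Our passage from \qe\ to
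messages is their simulation argument, written as an induction, and the temporary
term is also theirs.

The shortest other route to completeness that we know comes from logic
programming, and has three steps:
\begin{enumerate}
\item Every object in the answer has a finite proof tree, because the derivable
  facts form a model~\cite{vEK}.
\item A proof tree can be shortened until no fact repeats along a branch. See
  \cite[Proposition 12]{BBPT} and \cite[Proposition 2.4]{FKR}, and~\cite{BAK} for
  loop checking in SLD-resolution.
\item By induction on such a tree, with an invariant relating it to $A$, the
  procedure finds the object.
\end{enumerate}
Ranking terms by the stage at which they are derived merges the last two steps,
but still needs the first step and an induction with an invariant on $A$. Our
proof of completeness verifies that one interpretation is a model, as step 1
does, and has no counterpart of steps 2 and 3. The cited works reach further in
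other directions, such as programs with variables and provenance in absorptive
semirings.

The ideas behind our argument are classical. Reading a countermodel off a failed
search is the standard method for proving tableaux complete~\cite{Smullyan}. The
set $F$ is an unfounded set in the sense of Van Gelder, Ross and
Schlipf~\cite{VRS}. Dually, the local model checkers of Stirling and
Walker~\cite{SW} and Winskel~\cite{Winskel} accept a greatest fixed point when a
state repeats, and Winskel's tags play the role of $A$. Stopping at the first
repetition also underlies first-cycle games~\cite{AR}. What we add is the choice
of a maximal set satisfying $(*)$, which extracts the unfounded set from the
recursion~\eqref{eq:qe} alone. We have not found this formulation in the
literature on taxonomy-based sources or on loop checking.

\section{Conclusions}
\label{sec:conc}

The correctness of \qe\ comes down to comparing two formulas: the
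inclusion~\eqref{eq:model}, which defines models, and the
recursion~\eqref{eq:qe}, which defines the procedure. They differ in the test
$U\cap A=\emptyset$, and that test cannot matter to a set of excluded terms which
contains $A$. On a static network with reliable delivery, the peers evaluate the
same recursion, so their answer and their message count do not depend on the
order in which messages arrive.

\end{document}
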